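\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bw}{{\boldsymbol w}}

\begin{document}

\title{The Universal Law of Robustness via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting data smoothly takes many more parameters than just fitting it. Bubeck and Sellke made this
precise: under isoperimetry, a model with $p$ parameters that fits $n$ points of $\R^d$ below the
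noise level has Lipschitz constant at least about $\sqrt{nd/p}$. Existing proofs bound the correlation
between the model and the noise. We give a shorter proof in which the noise is never separated from
the signal. The vector of labels is far from every vector that is constant on each mixture component,
the values of a Lipschitz function are close to such a vector, and the triangle inequality concludes.
This recovers the whole theorem, including mixtures, sparse parameters and the gain at small noise.
The constants are explicit, and more mixture components are allowed than before.
\end{abstract}

\section{Introduction}

A Lipschitz function on a high-dimensional sphere is nearly constant, and noisy labels are not. A
smooth model can therefore fit such labels only by behaving atypically on the sample, and a class of
models has to be very large before one of its members does so. The universal law of robustness of
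Bubeck and Sellke \cite{BS} says how large: about $nd$ parameters are needed for $n$ points in
dimension $d$. In this note we turn the first two sentences of this paragraph directly into a proof of
their theorem.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:inf}
Consider $n$ i.i.d.\ examples $(x_i,y_i)\in\R^d\times[-1,1]$ and a class $\mathcal F$ of real
functions on $\R^d$, where:
\begin{enumerate}
\item The members of $\mathcal F$ depend in a Lipschitz way on $p$ polynomially bounded parameters.
\item The law of $x_i$ is a mixture of isoperimetric measures.
\item The noise level $\sigma^2=\E[\Var[y|x]]$ is positive.
\end{enumerate}
With high probability, every $f\in\mathcal F$ satisfies
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\epsilon
\quad\Rightarrow\quad
\Lip(f)\ge\widetilde\Omega\left(\frac{\epsilon}{\sigma}\sqrt{\frac{nd}{n+p}}\right).
\]
\end{theorem}

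\begin{remark}
Nothing is lost by the term $n$ in the denominator. The formal result
\cite[Theorem 4]{BS}\footnote{We number the statements of \cite{BS} as in its revised version, the one
containing the factor $1/\sigma$.} assumes a lower bound on $d$. Once unwound, this assumption says
exactly that $p$, with its logarithmic factors, is at least of order $n$. Theorem~\ref{thm:main}
therefore contains that result. Bubeck and Sellke also remark that the assumption can be traded for
the factor $1/\sigma$. For completeness we prove this variant too, in Section~\ref{sec:small}.
\end{remark}

\subsection{What becomes simpler}

The proof in \cite{BS} introduces the noise $z_i=y_i-\E[y_i|x_i]$ and expands the squared loss, to
show that a good fit makes $\sum_i z_if(x_i)$ large. It then splits $f$ into its mean on each mixture
component and a fluctuation. This calls for four kinds of estimate on the labels: a lower bound on
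$\sum_i z_i^2$, an upper bound on the same sum, a bound on $\sum_i z_i\E[y_i|x_i]$, and a bound on the
total noise in each component. The fluctuation is handled by Cauchy--Schwarz and Bernstein's inequality
for subexponential variables.

Here the four estimates are replaced by one, on the pooled sample variance of the labels
(Lemma~\ref{lem:far}). Bernstein's inequality is replaced by Markov's (Lemma~\ref{lem:close}). The
expansion of the loss and the Cauchy--Schwarz step are replaced by the triangle inequality, which also
absorbs the discretization error. Mixtures need no separate treatment. Neither does the factor
$1/\sigma$, which is simply the slope of the square root at $\sigma^2$. As a by-product, the number
$k$ of components may be of order $n\epsilon$, whereas \cite{BS} requires
$k\log(k/\delta)\lesssim n\epsilon^2$ at confidence $1-\delta$.

\subsection{Related work}

The law was conjectured for two-layer networks by Bubeck, Li and Nagaraj \cite{BLN}. The closest work
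to ours is \cite{BS} itself. From it we keep the reduction to a finite class by clipping and a net,
and the centering of a function at its mean on each component. Moreover, an estimate of the type of our
Lemma~\ref{lem:close} appears inside the proof of \cite[Lemma 2.2]{BS}, a proof that its authors
credit to an anonymous referee. There it serves to sharpen the correlation argument when $\sigma$ is
small. Our contribution is the observation that, together with Lemma~\ref{lem:far}, it makes the
correlation argument unnecessary. The expectation computed in Lemma~\ref{lem:far} is the classical
within-group sum of squares from the analysis of variance.

The later proofs that we know of keep the original mechanism. Das, Batra and Srivastava \cite{DBS}
recast it as a bias--variance decomposition and extend it to Bregman losses. Shmalo \cite{Shm} gives a
self-contained noise decomposition for finite classes and one component, on the way to two-layer
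networks with unbounded weights. Peter \cite{PetA,PetB} organizes the correlation argument into a
master theorem with explicit constants, and applies it to log-concave covariates, heterogeneous
mixtures, vector outputs and dependent data. The main bounds of \cite{Shm,PetA,PetB} have the prefactor
$\epsilon$ rather than $\epsilon/\sigma$. A second route goes through Rademacher complexity
\cite[Section 4]{BS}; see also \cite{MDP}. It adds symmetrization and contraction to the same
finite-class estimate, and as stated it does not give the factor $1/\sigma$ either. Weaker laws without
isoperimetry are due to Wu, Huang and Zhang \cite{WHZ}.

\subsection{Isoperimetry}

We use the definition of \cite{BS}.

\begin{definition}
Let $c>0$. We call a probability measure $\mu$ on $\R^d$ $c$-isoperimetric when, for $x\sim\mu$,
\[
\Prob\big[|f(x)-\E^\mu[f]|\ge t\big]\le 2\exp\left(-\frac{dt^2}{2cL^2}\right)
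\]
for all $t\ge0$, $L>0$ and all bounded $L$-Lipschitz $f:\R^d\to\R$.
\end{definition}

It enters only through the following textbook consequence (compare \cite[Proposition 2.5.2]{Ver}).

\begin{proposition}\label{prop:moment}
For such $\mu$ and $f$, the variable $T=\exp\big(\frac{d}{6cL^2}(f(x)-\E^\mu[f])^2\big)$ satisfies
$\E[T]\le2$.
\end{proposition}

\begin{proof}
The definition gives $\Prob[T\ge t]\le 2t^{-3}$ for $t\ge1$, so $\E[T]\le1+\int_1^\infty2t^{-3}\,dt=2$.
\end{proof}

The one result we quote is McDiarmid's inequality \cite{McD}: if $R$ is a function of $n$ independent
random variables, and altering any one of them moves $R$ by at most $b$, then for $t\ge0$
\begin{equation}\label{eq:mcd}
\Prob\big[R\le\E[R]-t\big]\le\exp\left(-\frac{2t^2}{nb^2}\right).
\end{equation}

\section{A geometric approach to the law of robustness}\label{sec:proof}

To see the idea, take a single isoperimetric measure and labels that are random signs, and measure
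distances in $\R^n$ by the root mean square. The label vector is at distance about $1$ from the line of
constant vectors. The values of a fixed $L$-Lipschitz function lie within about $L\sqrt{(n+H)/(nd)}$ of
that line, except with probability $e^{-H}$. If one of roughly $e^H$ such functions is to fit the
labels, we thus need $L\gtrsim\sqrt{nd/(n+H)}$, and a class with $p$ parameters has
$H=\widetilde O(p)$. For a mixture, the line becomes a subspace of dimension at most $k$.

We first make this rigorous for a finite class, leaving some room for discretization.

\begin{theorem}\label{thm:finite}
Fix $\epsilon,\delta\in(0,1)$. Suppose that the i.i.d.\ examples $(x_i,y_i)_{i\in[n]}$ in
$\R^d\times[-1,1]$ satisfy:
\begin{enumerate}
\item The law of $x_i$ is a mixture $\sum_{j=1}^k\alpha_j\mu_j$ of $c$-isoperimetric measures, and
\begin{equation}\label{eq:sample}
4k\le n\epsilon,\qquad 128\log(2/\delta)\le n\epsilon^2.
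\end{equation}
\item The noise level $\sigma^2=\E[\Var[y|x]]$ is positive.
\end{enumerate}
Given $H\ge0$, put
\begin{equation}\label{eq:L0}
L_0=\frac{\epsilon}{\sigma\sqrt{150c}}\sqrt{\frac{nd}{n+H}},
\end{equation}
and let $\mathcal G$ be a set of at most $\delta e^H/2$ bounded $L_0$-Lipschitz functions. With
probability at least $1-\delta$, every function $f$ such that $\|f-g\|_\infty\le\epsilon/30$ for some
$g\in\mathcal G$ has
\[
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2>\sigma^2-\epsilon.
\]
\end{theorem}

Discard the components of weight zero. We generate each example by drawing an index $\ell_i\in[k]$ with
law $\alpha$, then $x_i\sim\mu_{\ell_i}$, and then $y_i$ from the conditional law of the label given
$x_i$. The triples $(\ell_i,x_i,y_i)$ are i.i.d.\ copies of a triple $(\ell,x,y)$. Further conditioning
can only lower an expected variance, so
\begin{equation}\label{eq:tau}
1\ \ge\ \tau^2:=\E[\Var[y|\ell]]\ \ge\ \E[\Var[y|x,\ell]]=\sigma^2.
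\end{equation}
We give $\R^n$ the norm $\|v\|_n=(\frac1n\sum_iv_i^2)^{1/2}$, write $\dist$ for the associated
distance, and set
\[
Y=(y_1,\dots,y_n),\qquad f(X)=(f(x_1),\dots,f(x_n)),\qquad
V=\{(m_{\ell_1},\dots,m_{\ell_n}):m\in\R^k\}.
\]
The first lemma says that the labels are far from $V$.

\begin{lemma}\label{lem:far}
With probability at least $1-\delta/2$ we have $\dist(Y,V)^2\ge\tau^2-\epsilon/2$.
\end{lemma}

\begin{proof}
The point of $V$ nearest to $Y$ replaces each label by the average of the labels with the same index.
These averages lie in $[-1,1]$, so
\[
R:=\dist(Y,V)^2=\min_{m\in[-1,1]^k}\frac1n\sum_{i=1}^n(y_i-m_{\ell_i})^2.
\]
Condition on the indices, and say that $j$ occurs $n_j$ times. The corresponding labels are i.i.d., so
their squared deviations from their average have expected sum $\max(n_j-1,0)\Var[y|\ell=j]$. Since
$\E[n_j]=n\alpha_j$,
\[
\E[R]\ge\frac1n\sum_{j=1}^k(n\alpha_j-1)\Var[y|\ell=j]\ge\tau^2-\frac kn\ge\tau^2-\frac\epsilon4.
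\]
Each term $(y_i-m_{\ell_i})^2$ lies in $[0,4]$, so altering one triple moves $R$ by at most $4/n$. By
\eqref{eq:mcd} and \eqref{eq:sample},
$\Prob[R\le\E[R]-\epsilon/4]\le e^{-n\epsilon^2/128}\le\delta/2$.
\end{proof}

The second lemma says that a Lipschitz function is close to $V$.

\begin{lemma}\label{lem:close}
If $g$ is bounded and $L_0$-Lipschitz, then $\dist(g(X),V)\le\frac{\epsilon}{5\sigma}$ with probability
at least $1-e^{-H}$.
\end{lemma}

\begin{proof}
Let $u_i=g(x_i)-\E^{\mu_{\ell_i}}[g]$, so that $\dist(g(X),V)\le\|u\|_n$. The $u_i$ are independent,
and Proposition~\ref{prop:moment} applies to each of them conditionally on $\ell_i$. Hence
$\E\exp\big(\frac{nd}{6cL_0^2}\|u\|_n^2\big)\le2^n\le e^n$. By Markov's inequality, outside an event of
probability at most $e^{-H}$,
\[
\|u\|_n^2\le\frac{6cL_0^2}{nd}(n+H)=\frac{\epsilon^2}{25\sigma^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
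The claim is trivial if $\epsilon>\sigma^2$, so let $\epsilon\le\sigma^2$. With probability at least
$1-\delta$, the bound of Lemma~\ref{lem:far} holds, and that of Lemma~\ref{lem:close} holds for all
$g\in\mathcal G$. For $f$ as in the statement we then have
$\dist(f(X),V)\le\frac{\epsilon}{5\sigma}+\frac{\epsilon}{30}<\frac{\epsilon}{4\sigma}$. By the
triangle inequality and \eqref{eq:tau},
\[
\|Y-f(X)\|_n\ \ge\ \dist(Y,V)-\dist(f(X),V)\ >\ \sqrt{\sigma^2-\epsilon/2}-\frac{\epsilon}{4\sigma}
\ \ge\ \sqrt{\sigma^2-\epsilon}.
\]
The last step holds because the square root has slope at least $\frac1{2\sigma}$ on $(0,\sigma^2]$.
\end{proof}

Taking a net for $\mathcal G$ now gives the law of robustness.

\begin{theorem}\label{thm:main}
Let $\epsilon$, $\delta$ and the data be as in Theorem~\ref{thm:finite}. Let
$\mathcal F=\{f_\bw:\bw\in\mathcal W\}$ be a class of real functions on $\R^d$, where
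$\mathcal W\subset\R^p$ has diameter at most $W$ and, for some $J>0$,
\[
\|f_{\bw}-f_{\bw'}\|_\infty\le J\|\bw-\bw'\|\qquad\text{for all }\bw,\bw'\in\mathcal W.
\]
Set
\[
H=p\log(1+60WJ\epsilon^{-1})+\log(4/\delta).
\]
If every $\bw\in\mathcal W$ has at most $s$ nonzero coordinates, one may instead set
\[
H=s\log\big(p(1+60WJ\epsilon^{-1})\big)+\log(4/\delta).
\]
With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:main}
\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le\sigma^2-\epsilon
\quad\Rightarrow\quad
\Lip(f)>L_0=\frac{\epsilon}{\sigma\sqrt{150c}}\sqrt{\frac{nd}{n+H}}.
\end{equation}
In particular, $L_0$ can be replaced in \eqref{eq:main} by
\begin{equation}\label{eq:BS}
L=\frac{\epsilon}{\sigma\sqrt{300c}}\sqrt{\frac{nd}{H}}
\qquad\text{whenever}\qquad d\ge300\,\frac{cL^2\sigma^2}{\epsilon^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $r=\epsilon/(30J)$, and take a maximal $r$-separated subset of
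$\{\bw\in\mathcal W:\Lip(f_\bw)\le L_0\}$. It is an $r$-net of that set. The open balls of radius $r/2$
around its points are disjoint and lie in a ball of radius $W+r/2$, so it has at most
$(1+2W/r)^p=\delta e^H/4$ points. In the sparse case, where we may assume $s\le p$, we do the same in
each of the at most $p^s$ coordinate subspaces of dimension $s$. This again gives at most
$p^s(1+2W/r)^s=\delta e^H/4$ points.

Write $\bar f=\max(-1,\min(1,f))$. This clipping does not increase Lipschitz constants, uniform
distances or training errors. Apply Theorem~\ref{thm:finite} to the set $\mathcal G$ of functions
$\bar f_\bw$ with $\bw$ in the net. If $f\in\mathcal F$ has $\Lip(f)\le L_0$, then $\bar f$ is within
$Jr=\epsilon/30$ of a member of $\mathcal G$. So the training error of $\bar f$, and hence that of $f$,
exceeds $\sigma^2-\epsilon$. This proves \eqref{eq:main}.

Finally, the condition in \eqref{eq:BS} reads $d\ge nd/H$, that is $H\ge n$. It gives $n+H\le2H$, and
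so $L_0\ge L$.
\end{proof}

\begin{remark}
Statement \eqref{eq:BS}, for the two choices of $H$, gives both conclusions of \cite[Theorem 4]{BS},
with the absolute constants $C_1=C_2=300$. Indeed, the hypothesis $10^4k\log(8k/\delta)\le n\epsilon^2$
made there implies \eqref{eq:sample}. The letter $L$ in the dimension condition of \cite{BS} is the
Lipschitz threshold used in their proof, and \eqref{eq:BS} reads it that way. One could instead read it
as any upper bound on $\Lip(f)$, with the same conclusion. In that case the condition gives
$\Lip(f)\le\frac{\epsilon\sqrt d}{\sigma\sqrt{300c}}$, which is compatible with $\Lip(f)>L_0$ only when
$H>n$.
\end{remark}

\begin{remark}
The noise level was used only through $0<\sigma\le\tau$. Theorems~\ref{thm:finite} and~\ref{thm:main}
thus remain true with $\tau$ in place of $\sigma$. In that form they also cover noiseless labels,
provided the labels vary within the mixture components.
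\end{remark}

\section{Small models}\label{sec:small}

The proof of the main theorem is complete. It remains to treat the variant mentioned after
\cite[Theorem 4]{BS}, which has neither the dimension condition nor the factor $1/\sigma$. This variant
adds information only when $H<n$. In that range we supplement Lemma~\ref{lem:far} with a standard
Chernoff bound, in the spirit of \cite[Theorem 2]{BS}.

\begin{theorem}\label{thm:small}
In the setting of Theorem~\ref{thm:main}, the implication \eqref{eq:main} also holds for all
$f\in\mathcal F$, with probability at least $1-\delta$, when $L_0$ is replaced by
$L_1=\frac{\epsilon}{60\sqrt c}\sqrt{nd/H}$.
\end{theorem}

\begin{proof}
If $H\ge n$ then $L_1\le L_0$, so assume that $\lambda=\sqrt{H/n}<1$. Construct $\mathcal G$ as in the
proof of Theorem~\ref{thm:main}, with $L_1$ in place of $L_0$. Fix $g\in\mathcal G$, let
$m_j=\E^{\mu_j}[g]$, and set
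\[
D=(y-m_\ell)^2-(y-g(x))^2.
\]
Given $\ell$, the variables $y-m_\ell$ and $y-g(x)$ have the same mean. Conditioning further on $x$, as
in \eqref{eq:tau}, we get
\[
\E[D]=\tau^2-\E\big[\Var[y-g(x)|\ell]\big]\le\tau^2-\sigma^2.
\]
Since $|D|\le4|g(x)-m_\ell|$, Proposition~\ref{prop:moment} gives $\E[e^{D^2/K^2}]\le2$ for
$K=10L_1\sqrt{c/d}=\epsilon/(6\lambda)$. Using the elementary bound $e^a\le a+e^{a^2}$, then Jensen's
inequality, and then $2^{\lambda^2}\le1+\lambda^2$,
\[
\E[e^{\lambda D/K}]\le\lambda\E[D]/K+2^{\lambda^2}\le\exp\big(\lambda\E[D]/K+\lambda^2\big).
\]
Let $D_i$ be the value of $D$ on the $i$th triple. By Markov's inequality,
$\frac1n\sum_iD_i\le\E[D]+2\lambda K=\E[D]+\epsilon/3$ outside an event of probability at most
$e^{-n\lambda^2}=e^{-H}$. Together with Lemma~\ref{lem:far} and a union bound, this shows that with
probability at least $1-\delta$ every $g\in\mathcal G$ has
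\[
\|Y-g(X)\|_n^2\ \ge\ \dist(Y,V)^2-\frac1n\sum_{i=1}^nD_i\ \ge\ \sigma^2-\frac{5\epsilon}{6}.
\]
If $f\in\mathcal F$ has $\Lip(f)\le L_1$, then $\bar f$ is within $\epsilon/30$ of some
$g\in\mathcal G$. Both take values in $[-1,1]$, so their training errors differ by at most
$4\epsilon/30<\epsilon/6$. The training error of $f$ therefore exceeds $\sigma^2-\epsilon$.
\end{proof}

\end{document}
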